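# A CHERNOFF–SAVAGE THEOREM FOR THE FRÉCHET MEAN ON SPHERES AND SYMMETRIC SPACES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We show that, under rotational symmetry, the Fréchet mean is uniformly dominated by an $R$-estimator on every irreducible Riemannian symmetric space. This covers spheres, hyperbolic spaces, planar shape spaces, Grassmannians and positive definite matrices of unit determinant. The estimator uses Riemannian normal scores with one estimated concentration parameter. Its efficiency gain is bounded below in terms of the Kullback–Leibler divergence from the Riemannian normal family, and vanishes only on that family. On the sphere, we also answer two questions of Ley, Swan, Thiam and Verdebout about the spherical mean. Finally, on spheres of dimension $d\le3$, the corresponding theorem for $L^s$ means, $s>1$, holds if and only if $s\le d+2$.

## 1. Introduction

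Directions, rotations, shapes, subspaces and covariance matrices are all observations on Riemannian symmetric spaces. Their location is usually estimated by the *Fréchet mean*, which minimizes the sum of squared geodesic distances to the data (Bhattacharya and Patrangenaru (2003)). It is the maximum likelihood estimator for the *Riemannian normal* densities, proportional to $\exp(-\kappa\,\mathrm{dist}^2(x,\theta)/2)$; see Said et al. (2018).

On the real line, Chernoff and Savage (1958) proved that normal-score rank procedures are at least as efficient as those based on the mean, whatever the density. Hallin and Paindaveine (2002) extended this to elliptical distributions. Deb, Bhattacharya and Sen (2021) obtained versions for optimal transport ranks, under elliptical and product distributions among others. The property is not shared by scores in general: for a fixed reference density, it singles out the Gaussian (Mikulski (1963)).

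On the sphere, rank methods go back to Neeman and Chang (2001), and transport-based ranks are studied by Hallin, Liu and Verdebout (2022). Ley, Swan, Thiam and Verdebout (2013), hereafter LSTV, built $R$-estimators that are efficient at a prescribed rotationally symmetric density. A curved space has no dilations, so their scores depend on a concentration parameter. They ended with two questions about Fisher–von Mises–Langevin (FVML) scores with estimated concentration. Is the resulting estimator as efficient as the spherical mean at every FVML distribution? Is it more efficient at the other distributions? The second question asks for a Chernoff–Savage theorem on a curved space.

We prove such a theorem, with the Fréchet mean in place of the spherical mean, on every irreducible symmetric space. For every rotationally symmetric density $g$ satisfying mild regularity conditions, our $R$-estimator has asymptotic relative efficiency (ARE)

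$$
\mathrm{ARE}_g(\hat\theta_R/\hat\theta_{\rm Fr})\ \ge\ \Big(1+\frac{\mathrm{KL}(g)}{\mathcal J_0(g)}\Big)^2 .
$$

Here $\mathrm{KL}(g)$ is the divergence of $g$ from the Riemannian normal density with the same Fréchet variance, and $\mathcal J_0(g)$ is the trace of the Hessian of the Fréchet function. We know of no earlier result of this type for the Fréchet mean on a curved space. The improvements of McCormack and Hoff (2021), for instance, concern parametric models.

The proof has two steps. The first is to define signs and ranks. In general, the position of an observation relative to $\theta$ is described by a vector, such as a list of principal angles or of log-eigenvalues. We rank these vectors by optimal assignment, as in Hallin et al. (2021). Signs with values in a compact group were combined with such ranks in Euclidean space by Huang and Sen (2023).

The second step is to recognize the efficiency gain as the derivative of an entropy along an optimal transport. The vectors being ranked lie in a convex set on which Riemannian volume has a log-concave density, whatever the sign of the curvature. The displacement convexity of McCann (1997) therefore applies. We use it in the form developed by Cordero-Erausquin (2002).

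The choice of loss matters. LSTV's first question has a positive answer, but in their second the ARE can be arbitrarily close to zero. For $L^s$ means there is a critical exponent, which we determine on the spheres of dimensions one, two and three.

Section 2 describes the model and Section 3 constructs the estimators. Section 4 contains the efficiency comparisons, including the main result, Theorem 4.1. The proofs are in the Appendix.

## 2. Rotationally symmetric models and LAN

Let $\mathcal M$ be a connected irreducible Riemannian symmetric space of compact or noncompact type, of dimension $d$. Let $G$ be the identity component of its isometry group, and $K$ the stabilizer of a point $o$. The compact group $K$ acts irreducibly on $\mathfrak p:=T_o\mathcal M$, and the Lie algebra $\mathfrak k\oplus\mathfrak p$ of $G$ is semisimple. Fix a maximal abelian subspace $\mathfrak a\subset\mathfrak p$, of dimension $\ell$, and an open Weyl chamber $\mathfrak a^+$.

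We use three classical facts; see Helgason (1978, Chapters V and VII), Helgason (1984, Chapter I, §5) and, for the cut locus, Sakai (1977).

**(F1)** Let $C$ be the set of $r\in\mathfrak a^+$ for which the geodesic $u\mapsto\exp_o(ur)$ is minimizing beyond $u=1$. Then $C$ is an open convex polyhedron. In the noncompact case $C=\mathfrak a^+$. In the compact case, $C$ is the intersection of $\mathfrak a^+$ with the open Dirichlet cell of the lattice $\{r\in\mathfrak a:\exp_or=o\}$.

**(F2)** Every $x$ in an open set of full measure can be written as $\exp_o(kr)$ with $k\in K$ and $r\in C$. The vector $r$ and the restriction of $k$ to $\mathfrak a$ are unique and depend smoothly on $x$. Moving $o$ to $\theta$ by an element of $G$ gives

$$
\log_\theta x=S_\theta(x)\,r_\theta(x),
$$

where $r_\theta(x)\in C$ and $S_\theta(x):\mathfrak a\to T_\theta\mathcal M$ is a linear isometry. As functions of $(\theta,x)$, the *radial part* $r_\theta(x)$ is $G$-invariant and the *sign* $S_\theta(x)$ is $G$-equivariant.

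**(F3)** With $dk$ the Haar probability on $K$,

$$
\int_{\mathcal M}u\,d\mathrm{vol}=\int_C\int_Ku(\exp_o(kr))\,dk\,A(r)\,dr,
\qquad A(r)\propto\prod_{\alpha}\mathrm{sn}(\alpha(r))^{m_\alpha}.
$$

The product is over the positive roots, which are linear forms on $\mathfrak a$ with multiplicities $m_\alpha\ge1$. In the noncompact case $\mathrm{sn}=\sinh$. In the compact case $\mathrm{sn}=\sin$, and $0<\alpha<\pi$ on $C$. In both cases, **$\log A$ is concave on $C$.**

| Space | Radial part | $A(r)$, up to a constant |
|---|---|---|
| Sphere $\mathcal S^d$ | $\arccos(x'\theta)$ | $\sin^{d-1}r$ |
| Hyperbolic space | distance to $\theta$ | $\sinh^{d-1}r$ |
| Positive definite matrices of determinant 1 | ordered log-eigenvalues of $\theta^{-1}x$ | $\prod_{i<j}\sinh\frac{r_i-r_j}2$ |
| $\ell$-planes in $\mathbb R^N$, $2\ell<N$ | ordered principal angles | $\prod_i\sin^{N-2\ell}r_i\prod_{i<j}\sin(r_i-r_j)\sin(r_i+r_j)$ |

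We also allow $\mathcal M=\mathbb R^d$ and $\mathcal M=\mathcal S^1$. There $G$ is the full isometry group, $\mathfrak a$ is a line, $r$ is the distance to $\theta$, and $A(r)\propto r^{d-1}$.

**Assumption A.** The observations $X_1,\dots,X_n$ are i.i.d. with density $x\mapsto g(r_\theta(x))$, where $g>0$ and $\mathrm E\,\mathrm{dist}^2(X_1,\theta)<\infty$.

We denote their law by $\mathrm P_{\theta;g}$. Densities of the form $g(r_\theta(x))$ are exactly those invariant under the stabilizer of $\theta$. When $\ell>1$, they need not be functions of the distance alone. The next assumption says that the Fisher information is finite.

**Assumption B.** The function $g^{1/2}(r_\theta(\cdot))$ belongs to the Sobolev space $H^1(\mathcal M)$.

Put $p:=gA$ and $\varphi_g:=-\nabla g/g$. For $\Psi:C\to\mathfrak a$ in $L^2(p)$, define

$$
\mathcal J(\Psi,g):=\int_C\langle\Psi,\varphi_g\rangle\,p\,dr,
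\qquad
\sigma^2(\Psi,g):=\int_C|\Psi|^2p\,dr .
$$

The following two results extend Watson's lemma and the local asymptotic normality (LAN) on which LSTV rely.

**Lemma 2.1.** *Under Assumption A, $r:=r_\theta(X_1)$ and $S:=S_\theta(X_1)$ are independent. The density of $r$ is $p$, and the law of $S$ does not depend on $g$. For $a,b\in\mathfrak a$,*

$$
\mathrm E[Sa]=0,\qquad \mathrm E[(Sa)(Sb)']=\frac{\langle a,b\rangle}{d}\,I_d .
$$

**Proposition 2.1.** *Under Assumptions A and B, the family $\{\mathrm P_{\theta;g}:\theta\in\mathcal M\}$ is differentiable in quadratic mean, with score $S_\theta\varphi_g(r_\theta)$. It is therefore LAN, and the laws of the sample under $\mathrm P_{\vartheta_n;g}$ and $\mathrm P_{\theta;g}$ are mutually contiguous whenever $\mathrm{dist}(\vartheta_n,\theta)=O(n^{-1/2})$.*

## 3. Rank-based estimation: Riemannian normal scores

### 3.1. The signed-rank statistic and its asymptotic properties

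Let $f_\kappa(r)\propto e^{-\kappa|r|^2/2}$ be the Riemannian normal density, and put $q_\kappa:=f_\kappa A$. We take $\kappa>0$ if $\mathcal M$ is noncompact and $\kappa\in\mathbb R$ otherwise. The function

$$
\mu(\kappa):=\int_C|r|^2q_\kappa\,dr
$$

is a decreasing homeomorphism onto $(0,\sup_C|r|^2)$. Define $\kappa(g)$ by $\mu(\kappa(g))=\int|r|^2p$.

For each $n$, choose grid points $a_1(\kappa),\dots,a_n(\kappa)\in\bar C$, measurable in $\kappa$. We require that, whenever $\kappa_n\to\kappa$, the empirical measure of the $a_i(\kappa_n)$ converge to $q_\kappa$ weakly and in second moment. Near-best approximations of $q_\kappa$ in the quadratic Wasserstein distance have this property. When $\ell=1$, so do the quantiles of $q_\kappa$ of orders $i/(n+1)$.

Given a trial location $\vartheta$, put $r_i:=r_\vartheta(X_i)$ and proceed as follows.

1. Solve $\mu(\hat\kappa)=n^{-1}\sum_i|r_i|^2$. This is the likelihood equation for $\kappa$.
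2. Let the *ranks* $(R_1,\dots,R_n)$ be a permutation minimizing $\sum_i|r_i-a_{R_i}(\hat\kappa)|^2$. For $\ell=1$ and an increasing grid, these are the ordinary ranks of the distances.
3. With the *scores* $W_i:=a_{R_i}(\hat\kappa)$, form

$$
\Delta^{(n)}(\vartheta):=n^{-1/2}\sum_{i=1}^nS_\vartheta(X_i)\,W_i\ \in T_\vartheta\mathcal M. \tag{3.1}
$$

By Lemma 2.1, the conditional law of $\Delta^{(n)}(\theta)$ given $\hat\kappa$ does not depend on $g$.

We shall also use (3.1) with other scores, so we isolate the property that is needed.

**Assumption C.** The scores $W_1,\dots,W_n\in\mathfrak a$ are measurable functions of $(r_1,\dots,r_n)$. There is a $\Psi\in L^2(p)$ such that $n^{-1}\sum_i|W_i-\Psi(r_i)|^2\to0$ in probability when the $r_i$ are i.i.d. with density $p$.

By the theorem of Brenier (1991), the optimal coupling of $p$ and $q_{\kappa(g)}$ for the quadratic cost is unique, and is given by the gradient $T_g$ of a convex function.

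**Lemma 3.1.** *Under Assumption A, the Riemannian normal scores satisfy Assumption C with $\Psi=T_g$.*

In what follows, tangent vectors at nearby points are compared by parallel transport.

**Proposition 3.1.** *Let Assumptions A, B and C hold. For every bounded sequence $t_n\in T_\theta\mathcal M$, under $\mathrm P_{\theta;g}$,*

$$
\Delta^{(n)}\big(\exp_\theta(n^{-1/2}t_n)\big)
=n^{-1/2}\sum_{i=1}^nS_\theta(X_i)\Psi(r_\theta(X_i))-\frac{\mathcal J(\Psi,g)}d\,t_n+o_{\rm P}(1).
$$

*The first term on the right is asymptotically $\mathcal N(0,d^{-1}\sigma^2(\Psi,g)I_d)$.*

### 3.2. The one-step $R$-estimator

Like LSTV, we use a one-step construction in the manner of Hallin, Oja and Paindaveine (2006).

**Assumption D.** The preliminary estimator $\hat\theta$ is root-$n$ consistent. It takes its values in a deterministic set having, for each $c>0$, a number of points in the ball of center $\theta$ and radius $cn^{-1/2}$ that is bounded in $n$.

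Any root-$n$ consistent estimator can be rounded to meet the second condition. Choose a unit tangent vector at each possible value of $\hat\theta$, and let $e$ be the one at $\hat\theta$. Set

$$
\hat c:=\Big\langle e,\ \Delta^{(n)}(\hat\theta)-\Delta^{(n)}\big(\exp_{\hat\theta}(n^{-1/2}e)\big)\Big\rangle,
\qquad
\hat\theta_R:=\exp_{\hat\theta}\Big(n^{-1/2}\,\hat c^{-1}\Delta^{(n)}(\hat\theta)\Big),
$$

with $\hat\theta_R:=\hat\theta$ if $\hat c=0$.

**Proposition 3.2.** *Let Assumptions A–D hold, with $\mathcal J(\Psi,g)\neq0$. Under $\mathrm P_{\theta;g}$, $n^{1/2}\log_\theta\hat\theta_R$ is asymptotically normal with mean zero and covariance matrix*

$$
\frac{d\,\sigma^2(\Psi,g)}{\mathcal J^2(\Psi,g)}\,I_d. \tag{3.2}
$$

## 4. Asymptotic relative efficiencies

### 4.1. The Fréchet mean

The $M$-estimator $\hat\theta_\rho$ minimizes $\sum_i\rho(\mathrm{dist}(\vartheta,X_i))$ over $\vartheta$. The Fréchet mean $\hat\theta_{\rm Fr}$ corresponds to $\rho(u)=u^2/2$. On compact spaces we also allow any $C^1$ loss whose derivative is positive on $(0,\mathrm{diam}\,\mathcal M)$. Write

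$$
F_\rho(\vartheta):=\mathrm E\,\rho(\mathrm{dist}(\vartheta,X_1)),\qquad \Psi_\rho(r):=\rho'(|r|)\,r/|r| .
$$

Call $\hat\theta_\rho$ *nondegenerate at $g$* if $\theta$ is the unique minimizer of $F_\rho$ and $\mathcal J(\Psi_\rho,g)>0$. The next proposition is the usual central limit theorem, in the form that we need.

**Proposition 4.1.** *Let Assumptions A and B hold.*

*(i) As $t\to0$, $F_\rho(\exp_\theta t)-F_\rho(\theta)=\mathcal J(\Psi_\rho,g)|t|^2/(2d)+o(|t|^2)$.*

*(ii) If $\hat\theta_\rho$ is nondegenerate at $g$, then $n^{1/2}\log_\theta\hat\theta_\rho$ is asymptotically centered normal, with covariance (3.2) for $\Psi=\Psi_\rho$.*

*(iii) If $\mathcal M$ is noncompact, the Fréchet mean is nondegenerate at every $g$. If $\mathcal M$ is compact, $\hat\theta_\rho$ is nondegenerate whenever $g$ is a strictly decreasing function of $|r|$.*

All these covariance matrices are multiples of the identity. We write $\mathrm{ARE}_g(\hat\theta_1/\hat\theta_2)$ for the asymptotic variance of $\hat\theta_2$ divided by that of $\hat\theta_1$. Put

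$$
\mathcal J_0(g):=\mathcal J(\mathrm{id},g),\qquad
\mathrm{KL}(g):=\int_Cp\,\log\frac{g}{f_{\kappa(g)}}\,dr .
$$

**Theorem 4.1.** *Let $\mathcal M$ be any of the spaces of Section 2, and let Assumptions A and B hold. Then*

$$
\sigma^2(T_g,g)=\sigma^2(\mathrm{id},g)
\qquad\text{and}\qquad
\mathcal J(T_g,g)\ \ge\ \mathcal J_0(g)+\mathrm{KL}(g). \tag{4.1}
$$

*Suppose moreover that the Fréchet mean is nondegenerate at $g$. Let $\hat\theta_R$ use Riemannian normal scores and a preliminary estimator satisfying Assumption D, for instance the rounded Fréchet mean. Then*

$$
\mathrm{ARE}_g(\hat\theta_R/\hat\theta_{\rm Fr})\ \ge\ \Big(1+\frac{\mathrm{KL}(g)}{\mathcal J_0(g)}\Big)^2\ \ge\ 1 . \tag{4.2}
$$

*The ARE equals one if and only if $g$ is Riemannian normal, in which case both estimators are efficient.*

A compact $\mathcal M$ has nonnegative curvature, so $\mathrm{dist}^2(\gamma(u),x)-u^2$ is concave along unit-speed geodesics $\gamma$. By Proposition 4.1(i), $\mathcal J_0(g)\le d$, and the ARE is at least $(1+\mathrm{KL}(g)/d)^2$.

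The gain is unbounded on every $\mathcal M$. Take $g=(f_1+f_\lambda)/2$ and let $\lambda\to\infty$. Then $\kappa(g)$ converges and $\mathrm{KL}(g)\to\infty$, while $\mathcal J_0(g)=(\mu(1)+\lambda\mu(\lambda))/2$ stays bounded.

Inequality (4.1) also applies to tests. To test $\theta=\theta_0$, reject for large values of

$$
d\,|\Delta^{(n)}(\theta_0)|^2\Big/\Big(n^{-1}\sum_i|W_i|^2\Big).
$$

Exact critical values are available conditionally on $\hat\kappa$. By Proposition 3.1 and Le Cam's third lemma, the limit law under $\exp_{\theta_0}(n^{-1/2}t)$ is $\chi^2_d$ with noncentrality $\mathcal J^2(T_g,g)|t|^2/(d\,\sigma^2(T_g,g))$. Hence (4.2) also bounds the Pitman efficiency relative to the Fréchet score test, which uses $W_i=r_i$.

On compact spaces, the Hessian of the Fréchet function can vanish, and the Fréchet mean then converges more slowly than $n^{-1/2}$. This is the *smeariness* studied by Eltzner and Huckemann (2019). Within our model, it does not affect the rank procedures.

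**Corollary 4.1.** *Let Assumptions A and B hold. Suppose that $\theta$ minimizes the Fréchet function and that $g$ is not constant. Then $\mathcal J(T_g,g)>0$, even if $\mathcal J_0(g)=0$. Thus the rank test has nontrivial power at distance $n^{-1/2}$, and Proposition 3.2 applies under Assumption D.*

### 4.2. Other $M$-estimators on the sphere

Let $\mathcal M=\mathcal S^d$, so that $C=(0,\pi)$ and $R_i$ is the ordinary rank of $r_i$. Let $\mathcal F$ be the class of continuous, positive, strictly decreasing $g$ on $[0,\pi]$ that satisfy Assumptions A and B. It contains the densities considered by LSTV.

For a loss $\rho$, let $Q_\kappa$ be the distribution function of the density proportional to $e^{-\kappa\rho}A$. The associated scores are

$$
W_i=\rho'\Big(Q_{\hat\kappa}^{-1}\Big(\frac{R_i}{n+1}\Big)\Big). \tag{4.3}
$$

Suppose that $\hat\kappa$ is a function of the $r_i$ converging in probability to some $\kappa$. By the Glivenko–Cantelli theorem and the continuity of $(\kappa,u)\mapsto Q_\kappa^{-1}(u)$, Assumption C holds with $\Psi=\rho'\circ Q_\kappa^{-1}\circ P$, where $P$ is the distribution function of $p$.

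The loss $\rho(r)=1-\cos r$ gives the spherical mean and the FVML scores. The next result answers the two questions of LSTV.

**Proposition 4.2.** *Let $\hat\theta_R$ use FVML scores, with $\hat\kappa$ the FVML maximum likelihood estimator at the trial location. Its ARE with respect to the spherical mean equals one at every FVML distribution. The infimum of this ARE over $\mathcal F$ is zero.*

The infimum is approached by smooth densities that fall steeply at the edge of a cap. The most informative observations then have the largest ranks, where the FVML score vanishes.

The loss $\rho(r)=r^s/s$ gives the $L^s$ mean. This family starts from the spherical median at $s=1$ and includes the Fréchet mean at $s=2$.

**Theorem 4.2.** *Let $s>1$ and $\rho(r)=r^s/s$. Let $\hat\theta_R$ use the scores (4.3), where $\hat\kappa$ solves $\int r^{2s-2}\,dQ_{\hat\kappa}=n^{-1}\sum_ir_i^{2s-2}$.*

*(i) If $s\le\min(d+2,5)$, then $\mathrm{ARE}_g(\hat\theta_R/\hat\theta_\rho)\ge1$ for every $g\in\mathcal F$. Equality holds if and only if $g\propto e^{-\kappa\rho}$ for some $\kappa$.*

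*(ii) If $s>d+2$, then $\mathrm{ARE}_g(\hat\theta_R/\hat\theta_\rho)<1$ for some $g\in\mathcal F$.*

The critical exponents on $\mathcal S^1$, $\mathcal S^2$ and $\mathcal S^3$ are therefore $3$, $4$ and $5$. For $d\ge4$, we leave the range $5<s\le d+2$ open.

## Appendix. Proofs

For $t\in T_\theta\mathcal M$, let $\tau_t\in G$ be the transvection along $u\mapsto\exp_\theta(ut)$. The maps $\tau_{ut}$ form a one-parameter group with $\tau_{ut}\theta=\exp_\theta(ut)$, and their differentials give parallel transport along this geodesic.

**Proof of Lemma 2.1.** Take $\theta=o$. By (F3), $r$ has density $p$, and $S$ is distributed as the restriction to $\mathfrak a$ of a Haar element $k$ independent of $r$. The vector $\mathrm E[ka]$ is fixed by $K$, so it is zero.

The operator $N:=\mathrm E[(ka)(kb)']$ commutes with $K$ and has trace $\langle a,b\rangle$. By Schur's lemma, its symmetric part is $\langle a,b\rangle I_d/d$. It remains to show that $L:=N-N'$ vanishes. This is clear when $\ell=1$.

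Otherwise let $\beta$ be the Killing form, which is a nonzero multiple of the metric on $\mathfrak p$. Since $L$ is skew and commutes with $\mathrm{ad}\,\mathfrak k$, for $Z\in\mathfrak k$ and $x,y\in\mathfrak p$ we have

$$
\beta(Z,[Lx,y]+[x,Ly])=\beta(L[Z,x],y)+\beta([Z,x],Ly)=0 .
$$

Thus $L$, extended by zero on $\mathfrak k$, is a derivation. By semisimplicity it equals $\mathrm{ad}\,Z_0$ for some $Z_0$. Hence $\beta(Lb,a)=\beta(Z_0,[b,a])=0$, and $\mathrm{tr}(L'L)=2\,\mathrm{tr}(L'N)=2\langle Lb,a\rangle=0$. □

**Proof of Proposition 2.1.** The differential of $\vartheta\mapsto r_\vartheta(x)$ at $\theta$ is $t\mapsto-S_\theta(x)'t$. Indeed, if $t=S_\theta(x)a$, then $\exp_\theta t$ lies in the flat through $\theta$ and $x$, and the radial part becomes $r_\theta(x)-a$ for small $a$. The directions orthogonal to this flat are tangent to the orbit of $\theta$ under the stabilizer of $x$, along which $r_\vartheta(x)$ is constant. The same argument in the variable $x$ shows that $r_\theta$ is a Riemannian submersion.

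For an invariant function $v=\bar v(r_\theta)$, put $\dot v:=-S_\theta\nabla\bar v(r_\theta)$. Then $|\dot v|=|\mathrm{grad}\,v|$ almost everywhere. If $v$ is smooth and compactly supported, the preceding computation gives

$$
v\circ\tau_t^{-1}-v=\int_0^1\langle t,\dot v\circ\tau_{ut}^{-1}\rangle\,du\qquad\text{in }L^2(\mathcal M).
$$

Such functions are dense among the invariant elements of $H^1(\mathcal M)$: use the density of $C_c^\infty$ on a complete manifold, and average over the stabilizer. The identity therefore holds for $v_\theta:=g^{1/2}(r_\theta)$. Since $G$ acts continuously on $L^2$,

$$
v_{\exp_\theta t}-v_\theta=\langle t,\dot v_\theta\rangle+o(|t|)\quad\text{in }L^2,
\qquad \dot v_\theta=\tfrac12v_\theta\,S_\theta\varphi_g(r_\theta). \tag{A.1}
$$

LAN and contiguity follow from van der Vaart (1998, Theorem 7.2). □

We record a consequence. Let $h:=S_\theta\Psi(r_\theta)$, and suppose that $\mathrm E_\vartheta|h|^2$ is bounded for $\vartheta$ near $\theta$. Then

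$$
\mathrm E_\theta[h(\tau_t^{-1}X_1)]=-\frac{\mathcal J(\Psi,g)}d\,t+o(|t|). \tag{A.2}
$$

Indeed, with $\vartheta=\exp_\theta(-t)$, the left side is $\mathrm E_\vartheta h=\int h\,(v_\vartheta+v_\theta)(v_\vartheta-v_\theta)$. The function $h(v_\vartheta+v_\theta)$ is bounded in $L^2$ and converges locally in measure, hence weakly, to $2hv_\theta$. Now apply (A.1) and Lemma 2.1.

**Proof of Lemma 3.1.** Almost surely $\hat\kappa\to\kappa(g)$. The measure $n^{-1}\sum_i\delta_{(r_i,W_i)}$ is an optimal coupling of its marginals, which converge to $p$ and $q_{\kappa(g)}$ weakly and in second moment. Weak limits of these optimal couplings are optimal (Villani (2009, Theorem 5.20)). By uniqueness, the couplings converge to the law of $(r,T_g(r))$, and their second moments converge too.

Consequently, for every bounded continuous $T_0$,

$$
n^{-1}\sum_i|W_i-T_0(r_i)|^2\to\int|T_g-T_0|^2p .
$$

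By the law of large numbers, $n^{-1}\sum_i|T_g(r_i)-T_0(r_i)|^2$ has the same limit. This limit can be made arbitrarily small, and the triangle inequality completes the proof. □

**Proof of Proposition 3.1.** Write $\vartheta_n:=\exp_\theta(n^{-1/2}t_n)$ and

$$
\Delta^*_\Psi(\vartheta):=n^{-1/2}\sum_iS_\vartheta(X_i)\Psi(r_\vartheta(X_i)).
$$

Under $\mathrm P_{\vartheta_n;g}$, condition on the radial parts $r_i$ at $\vartheta_n$. By Lemma 2.1, the conditional second moment of $\Delta^{(n)}(\vartheta_n)-\Delta^*_\Psi(\vartheta_n)$ is $n^{-1}\sum_i|W_i-\Psi(r_i)|^2$. This difference is therefore $o_{\rm P}(1)$ under $\mathrm P_{\vartheta_n;g}$, and by contiguity under $\mathrm P_{\theta;g}$. It remains to prove

$$
\Delta^*_\Psi(\vartheta_n)=\Delta^*_\Psi(\theta)-d^{-1}\mathcal J(\Psi,g)\,t_n+o_{\rm P}(1). \tag{A.3}
$$

First let $\Psi$ be continuous with compact support in $C$, so that $h=S_\theta\Psi(r_\theta)$ is bounded and continuous. By equivariance, the parallel transport of $\Delta^*_\Psi(\vartheta_n)$ to $\theta$ is $n^{-1/2}\sum_ih(\tau_{t_n/\sqrt n}^{-1}X_i)$. Its mean is given by (A.2). The variance of its difference from $\Delta^*_\Psi(\theta)$ tends to zero by dominated convergence. This proves (A.3) in this case.

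For general $\Psi$, choose functions $\Psi_n$ of the preceding type that converge to $\Psi$ in $L^2(p)$, slowly enough that (A.3) holds with $\Psi_n$ in place of $\Psi$. For every $\vartheta$,

$$
\mathrm E_\vartheta|\Delta^*_\Psi(\vartheta)-\Delta^*_{\Psi_n}(\vartheta)|^2=\int|\Psi-\Psi_n|^2p\to0 .
$$

Apply this at $\theta$ and at $\vartheta_n$, using contiguity for the latter. Since $\mathcal J(\Psi_n,g)\to\mathcal J(\Psi,g)$, we obtain (A.3). The last assertion is the central limit theorem. □

**Proof of Proposition 3.2.** With probability arbitrarily close to one, $\hat\theta$ belongs to a deterministic set of bounded cardinality, at distance $O(n^{-1/2})$ from $\theta$. By a union bound, the expansion in Proposition 3.1 holds at $\hat\theta$ and at $\exp_{\hat\theta}(n^{-1/2}e)$.

In normal coordinates at $\theta$, we have $\exp_\vartheta v=\vartheta+v+O(|\vartheta|^2+|v|^2)$, and the parallel transports involved tend to the identity. Hence $\hat c\to\mathcal J(\Psi,g)/d$ in probability, and

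$$
n^{1/2}\log_\theta\hat\theta_R
=n^{1/2}\log_\theta\hat\theta+\hat c^{-1}\Delta^{(n)}(\hat\theta)+o_{\rm P}(1)
=\frac d{\mathcal J(\Psi,g)}\,\Delta^*_\Psi(\theta)+o_{\rm P}(1).\qquad\square
$$

**Proof of Proposition 4.1.** (i) The map $\vartheta\mapsto\rho(\mathrm{dist}(\vartheta,x))$ is locally Lipschitz, with a square-integrable Lipschitz constant. At each $\vartheta$, for almost every $x$, its gradient is $-S_\vartheta\Psi_\rho(r_\vartheta)$. With $h=S_\theta\Psi_\rho(r_\theta)$, it follows that

$$
F_\rho(\exp_\theta t)-F_\rho(\theta)=-\int_0^1\big\langle t,\mathrm E_\theta[h(\tau_{ut}^{-1}X_1)]\big\rangle\,du ,
$$

and (A.2) gives the expansion.

(ii) Consistency follows from the uniform law of large numbers on compact spaces. In the noncompact case it follows from the consistency of sample Fréchet means for a unique population mean (Bhattacharya and Patrangenaru (2003, Theorem 2.3)). Consistency, the Lipschitz bound, almost everywhere differentiability and the nonsingular expansion (i) are the hypotheses of van der Vaart (1998, Theorem 5.23). That theorem gives

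$$
n^{1/2}\log_\theta\hat\theta_\rho=\frac d{\mathcal J(\Psi_\rho,g)}\,\Delta^*_{\Psi_\rho}(\theta)+o_{\rm P}(1).
$$

(iii) A noncompact $\mathcal M$ is a Hadamard manifold, so the Fréchet function is strongly convex along geodesics. Together with (i), this gives nondegeneracy.

In the compact case, let $g(r)=\tilde g(|r|)$ with $\tilde g$ strictly decreasing. Then $\mathcal J(\Psi_\rho,g)=-\int\rho'(|r|)\tilde g'(|r|)A>0$. Uniqueness follows by a standard symmetrization; compare McCormack and Hoff (2021, Theorem 2). Write $\delta_\vartheta=\mathrm{dist}(\vartheta,\cdot)$. The geodesic symmetry at a midpoint exchanges $\theta$ and $\vartheta\ne\theta$, so

$$
2\{F_\rho(\vartheta)-F_\rho(\theta)\}
=\int\{\rho(\delta_\vartheta)-\rho(\delta_\theta)\}\{\tilde g(\delta_\theta)-\tilde g(\delta_\vartheta)\}\,d\mathrm{vol}>0.\qquad\square
$$

**Proof of Theorem 4.1.** Write $\kappa=\kappa(g)$, $f=f_\kappa$, $q=fA$ and $T=T_g=\nabla\phi$. Since $T$ maps $p$ to $q$, the definition of $\kappa$ gives

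$$
\int|T|^2p=\int|r|^2q=\int|r|^2p . \tag{A.4}
$$

This is the first half of (4.1).

*A pointwise inequality.* As $p>0$ on $C$, the convex function $\phi$ is finite there, and $T$ is locally bounded. Let $D^2\phi$ be the Alexandrov Hessian. By McCann (1997, Theorem 4.4), for almost every $r$ we have $T(r)\in C$ and

$$
p(r)=q(T(r))\det D^2\phi(r).
$$

Apply $\lambda-1\ge\log\lambda$ to the eigenvalues of $D^2\phi$, and use the concavity of $\log A$ on the convex set $C$. Almost everywhere,

$$
\begin{aligned}
\mathrm{tr}\,D^2\phi-\ell+\langle\nabla\log A,\,T-r\rangle
&\ge\log\det D^2\phi+\log A(T)-\log A(r)\\
&=\log\frac{g(r)}{f(T)}\\
&=\log\frac{g(r)}{f(r)}+\frac\kappa2\big(|T|^2-|r|^2\big).
\end{aligned} \tag{A.5}
$$

*Integration by parts.* The distributional Laplacian of $\phi$ is a nonnegative measure whose absolutely continuous part is $\mathrm{tr}\,D^2\phi$. Hence

$$
-\int\langle\nabla\xi,T-r\rangle\ \ge\ \int\xi\,(\mathrm{tr}\,D^2\phi-\ell)
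$$

for smooth $\xi\ge0$ with compact support in $C$. By mollification, the local boundedness of $T$ and Fatou's lemma, this extends to nonnegative $\xi\in W^{1,1}$ with compact support in $C$.

By Assumption B we may take $\xi=\chi gA$, where $\chi\ge0$ is Lipschitz with compact support in $C$. Expanding $\nabla\xi$ and using (A.5), we get

$$
\int\chi\,\langle\varphi_g,T-r\rangle\,p
\ \ge\ \int\chi\Big\{\log\frac gf+\frac\kappa2\big(|T|^2-|r|^2\big)\Big\}p
+\int\langle\nabla\chi,T-r\rangle\,p . \tag{A.6}
$$

*The boundary.* By (F1), $C=\{\lambda_1>0,\dots,\lambda_J>0\}$ for some affine functions $\lambda_j$. Take

$$
\chi_\varepsilon(r):=\min\{1,(2-\varepsilon|r|)_+\}\prod_{j=1}^J\min\{1,(\lambda_j(r)/\varepsilon-1)_+\}.
$$

Because $T(r)\in C$, we have $\langle\nabla\lambda_j,T-r\rangle=\lambda_j(T)-\lambda_j(r)\ge-\lambda_j(r)$. Therefore

$$
\langle\nabla\chi_\varepsilon,T-r\rangle\ \ge\ -\varepsilon|T-r|-2\sum_j\mathbf 1\{\lambda_j(r)<2\varepsilon\}.
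$$

So the last integral in (A.6) has a nonnegative lower limit as $\varepsilon\to0$. This handles both the walls of the chamber and the cut locus.

Now let $\varepsilon\to0$ in (A.6), so that $\chi_\varepsilon\uparrow1$. The left side tends to $\mathcal J(T,g)-\mathcal J_0(g)$, because $\varphi_g$, $T$ and $r$ belong to $L^2(p)$. The term containing $\kappa$ tends to zero by (A.4). Since $p\log(g/f)\ge p-q$, the remaining term tends to $\mathrm{KL}(g)$ by monotone and dominated convergence. This proves (4.1).

*Conclusion.* If the Fréchet mean is nondegenerate, then $\mathcal J(T,g)\ge\mathcal J_0(g)>0$. By Propositions 3.2 and 4.1 and (A.4), the ARE equals $\mathcal J^2(T,g)/\mathcal J_0^2(g)$, which gives (4.2).

If the ARE is one, then $\mathrm{KL}(g)=0$ and $g=f_\kappa$. Conversely, if $g=f_\kappa$, then $T=\mathrm{id}$ and $\varphi_g(r)=\kappa r$. Both covariance matrices then equal $d\,I_d/(\kappa^2\mu(\kappa))$, the inverse of the Fisher information. □

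**Proof of Corollary 4.1.** Proposition 4.1(i) gives $\mathcal J_0(g)\ge0$. If $\mathcal J(T_g,g)\le0$, then (4.1) forces $g=f_\kappa$ and $\mathcal J_0(g)=0$. But $\mathcal J_0(f_\kappa)=\kappa\mu(\kappa)$, so $\kappa=0$ and $g$ is constant. □

**Proof of Proposition 4.2.** The estimator $\hat\kappa$ converges to the solution $\kappa$ of $\int\cos r\,dQ_\kappa=\int\cos r\,dP$. At an FVML distribution $P=Q_\kappa$. Hence $\Psi=\sin=\Psi_\rho$, and the ARE is one.

For the second claim, fix $b\in(0,\pi)$ and let

$$
g_j(r)\propto\big(1+e^{j(\cos b-\cos r)}\big)^{-1}.
$$

These densities belong to $\mathcal F$ and converge to the uniform density on the cap $\{r<b\}$. The corresponding $\kappa_j$ have a finite limit. The functions $\Psi_j=\sin\circ\,Q_{\kappa_j}^{-1}\circ P_j$ converge uniformly to a continuous function whose value at $b$ is $\sin\pi=0$.

The measures $-g_j'\,dr$ converge weakly to a positive multiple of the point mass at $b$. Thus $\mathcal J(\Psi_j,g_j)=-\int\Psi_jg_j'A$ is positive and tends to zero. The quantities $\mathcal J(\sin,g_j)$, $\sigma^2(\sin,g_j)$ and $\sigma^2(\Psi_j,g_j)$ all have finite positive limits, so the ARE tends to zero. □

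**Proof of Theorem 4.2.** Put $\nu:=s-1$, $m:=d-1$ and $\eta:=A'/A=m\cot$. Let $\kappa$ be the limit of $\hat\kappa$. It is positive, because $g$ is strictly decreasing. Put $q:=Q_\kappa'$ and $T:=Q_\kappa^{-1}\circ P$. The map $Y:=T^{-1}$ is an increasing $C^1$ diffeomorphism of $(0,\pi)$.

The choice of $\kappa$ gives $\sigma^2(T^\nu,g)=\sigma^2(r^\nu,g)$. So $\mathrm{ARE}-1$ has the sign of

$$
D:=\mathcal J(T^\nu,g)-\mathcal J(r^\nu,g).
$$

Integrate by parts, substitute $r=Y(z)$, and add a multiple of the vanishing integral $\int(Y^{2\nu}-z^{2\nu})q$. This gives the improper integral $D=\int_0^\pi qL\,dz$, where

$$
L:=\frac\kappa2(Y^{2\nu}-z^{2\nu})+\eta(Y)(z^\nu-Y^\nu)-\nu Y^{\nu-1}+\frac{\nu z^{\nu-1}}{Y'} . \tag{A.7}
$$

(i) We add an exact derivative that makes the integrand nonnegative. Define

$$
\gamma:=\begin{cases}\nu-1,&0<\nu\le1,\\0,&1\le\nu\le2,\\\nu-2,&2\le\nu\le4,\end{cases}
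\qquad c:=\frac{Y(z)}z,\qquad b(c):=\nu\int_1^cy^{2\gamma}dy,\qquad B:=q\,z^\nu\,b(c).
$$

The ratio $c$ has a finite positive limit at $0$ and tends to $1$ at $\pi$. Hence $B$ vanishes at both ends.

Write $\eta(r)=m/r-m\zeta(r)$, where $\zeta(r)=1/r-\cot r$. The power series of $\zeta(r)/r$ has nonnegative coefficients, so this ratio is positive and increasing. It follows that $\zeta(Y)(c^\nu-1)\ge c\,\zeta(z)(c^\nu-1)$. Using $q'/q=\eta-\kappa z^\nu$ and $c'=(Y'-c)/z$, we obtain

$$
L+\frac{B'}q\ \ge\ \nu z^{\nu-1}\frac{(1-c^\gamma Y')^2}{Y'}
+\kappa z^{2\nu}H_1+mz^\nu\zeta(z)H_2+z^{\nu-1}(mH_3+\nu H_4), \tag{A.8}
$$

where

$$
\begin{aligned}
H_1&=\tfrac12(c^{2\nu}-1)-b, & H_2&=c^{\nu+1}-c-b,\\
H_3&=c^{-1}-c^{\nu-1}+b, & H_4&=2c^\gamma-c^{\nu-1}-c^{2\gamma+1}+b .
\end{aligned}
$$

Each $H_j$ is a function of $c$ that vanishes at $c=1$. It is therefore nonnegative if its derivative has the sign of $c-1$. This is so in the following cases.

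- $H_1'=\nu(c^{2\nu-1}-c^{2\gamma})$, and $2\gamma\le2\nu-1$.
- $H_2'=(c^\nu-1)+\nu(c^\nu-c^{2\gamma})$, and $2\gamma\le\nu$ because $\nu\le4$.
- For $\nu\ge1$, $H_3'=(c^{2\gamma}-c^{-2})+(\nu-1)(c^{2\gamma}-c^{\nu-2})$, and $2\gamma\ge\nu-2$.
- For $\nu\le1$, $H_3'=c^{-2}\{\nu c^{2\nu}+(1-\nu)c^\nu-1\}$ and $H_4'=(1-\nu)c^{\nu-2}(c^\nu-1)$.
- For $1\le\nu\le2$, $H_4'=(\nu-1)(1-c^{\nu-2})$.

If $\nu>2$, the hypothesis $s\le d+2$ reads $m\ge\gamma$. It then suffices to show that $H:=\gamma H_3+\nu H_4\ge0$. We have

$$
c^{-\gamma}H'=-\gamma c^{-\gamma-2}+2\gamma(\gamma+2)c^{-1}-2(\gamma+1)^2+(\gamma+2)c^\gamma .
$$

This expression and its first two derivatives in $\log c$ vanish at $c=1$. By Descartes' rule for real exponents, it has at most three positive zeros, counted with multiplicity. It is positive for large $c$, so it has the sign of $c-1$, and $H\ge0$.

Integrating (A.8) now gives $D\ge0$. If $D=0$, then $Y^\gamma Y'=z^\gamma$, so $Y(z)=z$ and $p=q$. The converse is immediate.

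(ii) Fix $\kappa>0$, and put $a:=s-2>d$ and $w(z):=\nu z^a$. Insert $Y=z+v$ in (A.7), with $v\in C_c^\infty(0,\pi)$ small. The first-order term of $qL$ is $-(qwv)'$, which integrates to zero. The second-order term integrates to

$$
\mathcal Q(v)=\int q\,\Big(wv'^2+\tfrac12Uv^2\Big),
\qquad U:=\kappa(z^\nu w)'-2\eta'w-\eta w'-w'' .
$$

As $z\to0$, $qw$ is asymptotic to a positive multiple of $z^{m+a}$, and $z^2U/w\to-\{a(a-1)+ma-2m\}$. For every $\delta>0$, the sharp constant in Hardy's inequality gives

$$
\inf_{0\ne v\in C_c^\infty(0,\delta)}\frac{\int z^{m+a}v'^2}{\int z^{m+a-2}v^2}=\frac{(m+a-1)^2}4 .
$$

Moreover,

$$
\frac{(m+a-1)^2}4-\frac{a(a-1)+ma-2m}2=\frac{d^2-a^2}4<0 .
$$

So $\mathcal Q$ is negative at functions supported arbitrarily close to $0$. Combining two of them with disjoint supports, we find $v$ with $\mathcal Q(v)<0$ and $\int qz^{2\nu-1}v=0$.

Fix a nonzero $v_0\ge0$ in $C_c^\infty(0,\pi)$. The implicit function theorem gives $\omega(\varepsilon)=O(\varepsilon^2)$ such that $Y_\varepsilon:=z+\varepsilon v+\omega(\varepsilon)v_0$ satisfies $\int Y_\varepsilon^{2\nu}q=\int z^{2\nu}q$. Let $g_\varepsilon A$ be the image of $q$ under $Y_\varepsilon$.

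For small $\varepsilon$, $g_\varepsilon$ is a $C^1$-small perturbation of a multiple of $e^{-\kappa\rho}$ on a compact subset of $(0,\pi)$. Hence $g_\varepsilon\in\mathcal F$, and under $g_\varepsilon$ the limit of $\hat\kappa$ is $\kappa$. Finally, $D=\varepsilon^2\mathcal Q(v)+O(\varepsilon^3)<0$ for small $\varepsilon\neq0$. □
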